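\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hF}{\hat{\mathcal{F}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\WF}{W^{\cF_\varepsilon}(\bP,\bQ)}
\newcommand{\WH}{W^{\hF_\varepsilon}(\bP,\bQ)}

\title{Proving the Finite Sample Guarantee for Structural Causal Optimal Transport Using Plan Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

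\begin{document}
\maketitle

\begin{abstract}
Relaxed structural causal optimal transport, introduced by Ehyaei, Farnadi and Samadi, penalizes transport plans that violate given structural equations. Their finite sample guarantee says that the resulting distance changes little when the equations are replaced by uniformly close estimates. We give a short, elementary proof. Any plan for one model can be rounded to a plan for the other by replacing a small mass $t$, and the log-sum inequality shows that its penalty grows by at most $O(t\log(1/t))$. Neither optimal plans nor differential entropy are needed. The original proof assumes differentiable densities, whereas ours needs only bounded ones and also yields a rate. Lastly, we show that the guarantee is false if no density hypothesis is made, as in its printed statement, and we give a necessary and sufficient condition for its conclusion in that generality.
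\end{abstract}

\section{Introduction}
Distributionally robust optimization protects a decision against every distribution in an ambiguity set, which is often a ball for an optimal transport (OT) distance. For data generated by a structural causal model, \citet{efs} build this ball from the structural equations. Their relaxed distance adds a penalty to the transport cost, which measures how far a plan is from coupling the noise variables independently of one another.

In practice the equations are fitted to data. The main theorem of \citet[Theorem~1]{efs}, the \emph{finite sample guarantee}, states that uniformly accurate equations give an accurate distance. Its printed statement concerns compactly supported distributions. Its proof opens by also assuming that they have continuous and differentiable densities. This leaves two questions:
\begin{itemize}
\item[\textbf{Q1.}] Is there a direct reason for the guarantee?
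\item[\textbf{Q2.}] How much of the density hypothesis is needed?
\end{itemize}

\paragraph{Our Contribution.}
We answer \textbf{Q1} with two observations. A small change in the equations moves the law of the residuals only slightly in total variation. After such a move, most of any plan can be kept and the remaining mass coupled independently, at little cost in penalty. This proves the guarantee for all compactly supported distributions with bounded densities (Theorem~\ref{thm:main}), which includes every case treated by the original proof. The argument is in Sections~\ref{sec:pf-round} and~\ref{sec:pf-main}, and Tab.~\ref{tab:compare} lists what it removes.

The remaining results address \textbf{Q2} and are not used in that proof. Read without any density hypothesis, the printed statement is false, already for two binary noise variables (Prop.~\ref{prp:false}). Finite entropy is enough (Prop.~\ref{prp:entropy}). Under the printed hypotheses alone, the conclusion holds exactly when the total correlation of the fitted residuals tends to zero (Prop.~\ref{prp:iff}).

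\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.7cm}p{6.7cm}p{5.2cm}}
\textbf{Step} & \textbf{\citet{efs}} & \textbf{This work}\\ \hline
Plans compared & Minimizers, obtained from compactness and three lemmas on (semi)continuity & An arbitrary plan and its rounding\\
Change in penalty & Decomposition into differential entropies, a Jacobian formula, and continuity of entropy under additive perturbation & The log-sum and Jensen inequalities\\
Densities & Continuous and differentiable & Bounded\\
Conclusion & Qualitative & Explicit bound\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs of the finite sample guarantee.}
\label{tab:compare}
\end{table}

\subsection{Related Work}
\noindent\textbf{Structural Causal OT.}
The only earlier proof of the guarantee that we know is that of \citet{efs}. It takes differential entropies of optimal plans, although these need not have densities: for $\bP=\bQ$ the optimal plan of the true model lies on the diagonal. Our argument applies to singular plans as well. The penalty is the total correlation of \citet{watanabe}, which \citet{tran} used to relax factored multi-marginal OT.

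\smallskip
\noindent\textbf{Stability of Regularized OT.}
\citet{en} prove stability of entropic OT by transferring a plan to new marginals, and they also relate changes of marginals to changes of coordinates. We follow this general strategy. Their penalty is relative to the product of the prescribed marginals, and their value is continuous in Wasserstein distance. By Prop.~\ref{prp:false}, such continuity fails for the present penalty.

\smallskip
\noindent\textbf{Rounding of Plans.}
The idea of scaling a plan down and adding the product of the two deficits is taken from the rounding algorithm of \citet[Algorithm~2]{awr}. We use a version for measures and estimate its effect on the total correlation.

\smallskip
\noindent\textbf{Continuity of Information Measures.}
Isolating a remainder of mass $t$ at a price of order $t\log(1/t)$ is the idea behind the Alicki--Fannes--Winter method \citep{af,winter,shirokov}, and our estimate is of this kind. In additive noise models, \citet{kpotufe} control the densities and entropies of residuals by the regression error. No result from these papers is assumed below.

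\section{Preliminary Knowledge}
\paragraph{Data Model.}
Features take values in a Borel set $\mathcal X_1\times\dots\times\mathcal X_n\subseteq\bR^{d_1}\times\dots\times\bR^{d_n}=\bR^d$. An \textbf{additive noise model} (ANM) has \textbf{structural equations} $\cF=\{f_i\}$, meaning that
\[
\X_i=f_i(\X_{\pa(i)})+\U_i,\qquad \pa(i)\subseteq\{1,\dots,i-1\}.
\]
Each $f_i$ is Borel and is extended by zero outside its domain. With $f=(f_1,\dots,f_n)$, the \textbf{reduced-form mapping} $g$ is given by $g^{-1}(x)=x-f(x)$. The map $g^{-1}$ is a composition of $n$ shears, each of which subtracts from one block a function of the earlier blocks. Hence $g$ and $g^{-1}$ are Borel bijections of $\bR^d$, and by Fubini's theorem they preserve Lebesgue measure. A distribution $\bP$ is \textbf{$\cF$-compatible} if its residual law $g^{-1}_\#\bP$ is a product over the $n$ blocks.

\paragraph{Total Correlation.}
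Let $\Pi(\mu,\nu)$ be the set of \textbf{plans} with marginals $\mu$ and $\nu$, and let $D$ be the Kullback--Leibler divergence. For a plan $\gamma$ in the variables $(u,v)$, let $\gamma_i$ be the law of the pair $(u_i,v_i)$, and put
\[
\gamma_\otimes=\bigotimes_{i=1}^n\gamma_i,\qquad T(\gamma)=\KL{\gamma}{\gamma_\otimes}.
\]
For a distribution $\mu$ on $\bR^d$, we define $\mu_\otimes$ and $T(\mu)$ in the same way from the blocks $u_i$.

\begin{definition}[\textbf{Relaxed Structural Causal OT}; \citealp{efs}]
For a cost $c$, an exponent $p\in[1,\infty)$ and $\varepsilon\ge0$, set
\[
\WF^p=\inf_{\pi\in\Pi(\bP,\bQ)}\Big\{\int c^p\,\dd\pi+\varepsilon\KL{\pi}{\pi^{\cF}}\Big\},
\]
where $\pi^{\cF}=(g\times g)_\#\gamma_\otimes$ and $\gamma=(g^{-1}\times g^{-1})_\#\pi$.
\end{definition}

The bijection $g\times g$ only relabels the argument of a Radon--Nikodym derivative, so
\begin{equation}\label{eq:relabel}
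\KL{\pi}{\pi^{\cF}}=T(\gamma).
\end{equation}

\section{Stability of Relaxed Structural Causal Optimal Transport}
We fix $p$ and $\varepsilon$ and work in the following setting.

\begin{assumption}\label{asm}
(i) $\cF=\{f_i\}$ is an ANM with continuous equations. Its estimates $\hF=\{\hat f_i\}$ are ANMs with Borel equations, and $\hat g$ denotes their reduced-form mapping.

(ii) The cost is $c(x,y)=\|g^{-1}(x)-g^{-1}(y)\|$ for some norm on $\bR^d$.
\end{assumption}

Assumption~1 of \citet{efs} asks in addition for independent noise and for a norm of the form
\begin{equation}\label{eq:sep}
\|u\|^p=\sum_{i=1}^n\|u_i\|_{(i)}^p,
\end{equation}
where $\|\cdot\|_{(i)}$ is a norm on $\bR^{d_i}$. Their definition of $\WH$ keeps the cost $c$, while their proof replaces it by $\|\hat g^{-1}(x)-\hat g^{-1}(y)\|$. All our results hold under both conventions.

In residual coordinates, both distances are governed by the same functional,
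\[
V(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\Big\{\int\|u-v\|^p\,\dd\gamma+\varepsilon T(\gamma)\Big\}.
\]
The next proposition is the one estimate that we need about it.

\begin{proposition}[\textbf{Rounding Inequality}]\label{prp:round}
Let $B\subset\bR^d$ be a cube with diameter $R$ and uniform distribution $m$. Let $\mu,\nu,\mu',\nu'$ be distributions on $B$ with $\mu',\nu'\le Mm$ and $\tau:=\TV(\mu,\mu')+\TV(\nu,\nu')\le1$. Then
\[
V(\mu',\nu')\le V(\mu,\nu)+\omega_M(\tau),\qquad
\omega_M(\tau):=R^p\tau+\varepsilon(n+2)\,\tau\log\frac{eM}{\tau}.
\]
\end{proposition}

True and fitted residuals differ by a volume-preserving map close to the identity. Their laws therefore share a density bound and are close in total variation. Applying Prop.~\ref{prp:round} in both directions gives the guarantee.

\begin{theorem}[\textbf{Finite Sample Guarantee}]\label{thm:main}
Under Assumption~\ref{asm}, let $\bP$ and $\bQ$ have compact support and bounded densities. For each $\theta>0$ there is $\delta>0$ such that
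\[
\max_i\|f_i-\hat f_i\|_\infty<\delta\quad\Longrightarrow\quad\big|\WF-\WH\big|\le\theta .
\]
\end{theorem}

A continuous density with compact support is bounded. Thus Theorem~\ref{thm:main} contains the theorem of \citet{efs} under the hypotheses of their proof. It does not require $\cF$-compatibility, and its proof gives a rate.

\begin{corollary}\label{cor:rate}
If moreover $g^{-1}_\#\bP$ and $g^{-1}_\#\bQ$ have Lipschitz densities on $\bR^d$, then for all small $\delta$, the condition $\max_i\|f_i-\hat f_i\|_\infty<\delta$ implies
\[
\big|\WF^p-\WH^p\big|\lesssim\delta\log(1/\delta).
\]
\end{corollary}

\section{The Guarantee in Absence of Bounded Densities}
We now turn to \textbf{Q2}. When the noise is very concentrated, a fitted residual can reveal much about its parent, however small the fitting error is.

\begin{proposition}[\textbf{Compact Support Is Not Enough}]\label{prp:false}
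Let $\varepsilon>0$, and let $\bP=\bQ$ be the law of the model $\X_1=\U_1$, $\X_2=\X_1+\U_2$, with independent noise and $\mathcal X_1=[0,1]$. Take $\hat f_1=0$ and $\hat f_2(x_1)=(1+s)x_1$ with $0<s<1$, so that $\|f_2-\hat f_2\|_\infty=s$. Then $\WF=0$, but for every such $s$:

(i) if $\U_1,\U_2$ are uniform on $\{0,1\}$, then $\WH^p\ge\varepsilon\log2$;

(ii) if $\U_1$ is uniform on $[0,1]$ and $\U_2$ has density $h(u)=1/(u\log^2u)$ on $(0,1/e)$, then $\WH=\infty$.
\end{proposition}

Both examples satisfy every hypothesis in the printed statement of the original theorem. The second has densities, but of infinite entropy. Among distributions with densities, this is the only possible obstruction.

\begin{proposition}[\textbf{Finite Entropy}]\label{prp:entropy}
Theorem~\ref{thm:main} remains true if the density $\rho$ of each of $\bP$ and $\bQ$ satisfies only $\int\rho\log^+\!\rho<\infty$.
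\end{proposition}

With no assumption on densities, convergence can be decided from the fitted residuals alone.

\begin{proposition}[\textbf{Exact Criterion}]\label{prp:iff}
Let Assumption~\ref{asm} and Eq.~\ref{eq:sep} hold, let $\varepsilon>0$, and let $\bP,\bQ$ be $\cF$-compatible with compact support. Along any sequence of estimates with $\max_i\|f_i-\hat f_i\|_\infty\to0$,
\[
\WH\to\WF\quad\Longleftrightarrow\quad T(\hat g^{-1}_\#\bP)+T(\hat g^{-1}_\#\bQ)\to0 .
\]
\end{proposition}

\section{Discussion and Limitations}
The finite sample guarantee follows from stability of the relaxed problem in total variation (\textbf{Q1}). Densities turn a small displacement of the residuals into a small change in total variation, and they keep the replaced part of the plan inexpensive (\textbf{Q2}).

Like the original theorem, ours concerns estimated equations and fixed distributions. It does not justify replacing $\bP$ and $\bQ$ by empirical measures, which are discrete and so fall outside its scope. We have not treated unbounded supports or non-additive mechanisms, and we do not know whether the logarithm in Corollary~\ref{cor:rate} is needed.

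\appendix
\section{Appendix}
\noindent\textbf{Notation.}
For finite measures, $\KL{\alpha}{\beta}=\int\log(\dd\alpha/\dd\beta)\,\dd\alpha\in(-\infty,\infty]$ if $\alpha\ll\beta$, and $\KL{\alpha}{\beta}=\infty$ otherwise. The largest measure below two distributions $\mu,\mu'$ is $\mu\wedge\mu'$. Its mass is $1-\TV(\mu,\mu')$, where $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. Cubes are axis-parallel, and diameters refer to $\|\cdot\|$. We set $0\cdot\infty=0$, so that $\omega_M(0)=0$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $\hF$.

\subsection{Supplementary Preliminary Knowledge}
The proof of Theorem~\ref{thm:main} uses two textbook consequences of Jensen's inequality. The first is the \emph{log-sum inequality}: for finite measures with $\sigma\ge\beta+\beta'$,
\begin{equation}\label{eq:logsum}
\KL{\alpha+\alpha'}{\sigma}\le\KL{\alpha}{\beta}+\KL{\alpha'}{\beta'}.
\end{equation}
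It is obtained by applying $(a+a')\log\frac{a+a'}{b+b'}\le a\log\frac ab+a'\log\frac{a'}{b'}$ to the densities and integrating. The second says that, for any probability measure $\sigma=\bigotimes_i\sigma_i$ that is a product over the pairs $(u_i,v_i)$,
\begin{equation}\label{eq:gibbs}
T(\gamma)\le\KL{\gamma}{\sigma}.
\end{equation}
Indeed, $\KL{\gamma}{\sigma}=T(\gamma)+\sum_i\KL{\gamma_i}{\sigma_i}$, and every term is nonnegative.

Props.~\ref{prp:false} and~\ref{prp:iff} also use the data processing inequality $\KL{\Phi_\#\alpha}{\Phi_\#\beta}\le\KL{\alpha}{\beta}$ for measurable $\Phi$, and Pinsker's inequality $2\,\TV(\alpha,\beta)^2\le\KL{\alpha}{\beta}$, both for probability measures \citep{pw}. We write $W_p$ for the classical Wasserstein distance of $\|\cdot\|$, which satisfies the triangle inequality \citep[Ch.~6]{villani}.

\section{Supplementary: Proof Section}

\subsection{Proof of Proposition~\ref{prp:round}}\label{sec:pf-round}
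\paragraph{The Rounded Plan.}
Let $\gamma\in\Pi(\mu,\nu)$. Write $\mu\wedge\mu'=a\mu$ and $\nu\wedge\nu'=b\nu$ with $0\le a,b\le1$, and set $w(u,v)=a(u)b(v)$. The marginals of $w\gamma$ are at most $\mu'$ and $\nu'$. They fall short by measures $\alpha\le\mu'$ and $\beta\le\nu'$ of the same mass
\[
t=\int(1-w)\,\dd\gamma\le\int(1-a)\,\dd\mu+\int(1-b)\,\dd\nu=\tau .
\]
If $t=0$, then $\gamma$ itself lies in $\Pi(\mu',\nu')$ and needs no rounding. Otherwise put
\[
\gamma'=w\gamma+\zeta,\qquad\zeta=\frac{\alpha\otimes\beta}{t}.
\]
Then $\gamma'\in\Pi(\mu',\nu')$, and its transport cost exceeds that of $\gamma$ by at most $R^pt$.

\paragraph{Its Penalty.}
We claim that
\begin{equation}\label{eq:claim}
T(\gamma')\le T(\gamma)+(n+2)\,t\log(eM/t).
\end{equation}
We may assume $T(\gamma)<\infty$. The measure $\lambda=m\otimes m$ is a product $\bigotimes_i\lambda_i$ over the pairs $(u_i,v_i)$. The product measure $\sigma=\bigotimes_i(\gamma_i+t\lambda_i)$ has mass $(1+t)^n\le e^{nt}$, and expanding it shows $\sigma\ge\gamma_\otimes+t^n\lambda$. Eq.~\ref{eq:gibbs} for the normalization of $\sigma$, followed by Eq.~\ref{eq:logsum}, gives
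\begin{equation}\label{eq:split}
T(\gamma')\le nt+\KL{\gamma'}{\sigma}\le nt+\KL{w\gamma}{\gamma_\otimes}+\KL{\zeta}{t^n\lambda}.
\end{equation}
Let $\ell=\dd\gamma/\dd\gamma_\otimes$, so that $\int\ell^{-1}\dd\gamma\le1$. By $w\le1$ and Jensen's inequality for the probability measure $(1-w)\gamma/t$,
\begin{equation}\label{eq:kept}
\KL{w\gamma}{\gamma_\otimes}\le\int w\log\ell\,\dd\gamma
=T(\gamma)+\int(1-w)\log\frac1\ell\,\dd\gamma\le T(\gamma)+t\log\frac1t .
\end{equation}
Since $\zeta$ has mass $t$ and $\zeta\le(M^2/t)\lambda$,
\begin{equation}\label{eq:patch}
\KL{\zeta}{t^n\lambda}\le t\log\frac{M^2}{t^{n+1}} .
\end{equation}
As $M\ge1$, Eqs.~\ref{eq:split}--\ref{eq:patch} imply Eq.~\ref{eq:claim}.

The objective at $\gamma'$ is therefore at most the objective at $\gamma$ plus $\omega_M(t)$. The function $\omega_M$ increases on $[0,1]$, so $\omega_M(t)\le\omega_M(\tau)$. Take the infimum over $\gamma$.\qed

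\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
Let $\eta=\sup_x\|f(x)-\hat f(x)\|$. This is $O(\max_i\|f_i-\hat f_i\|_\infty)$, and we may assume $\eta\le1$.

\paragraph{Passing to Residuals.}
Let $\mu,\nu$ be the images of $\bP,\bQ$ under $g^{-1}$, and let $\hat\mu,\hat\nu$ be their images under $\hat g^{-1}$. The bijection $S=g^{-1}\circ\hat g$ preserves Lebesgue measure and sends $\hat\mu,\hat\nu$ to $\mu,\nu$. It moves each point by at most $\eta$, because $S(u)-u=(\hat f-f)(\hat g(u))$. Since $f$ is continuous on the compact supports of $\bP$ and $\bQ$, all four residual laws live in one cube $B$ that does not depend on $\hF$.

By Eq.~\ref{eq:relabel}, each model has penalty $T$ in its own residual coordinates. The cost there is $\|u-v\|$ for $\cF$. For $\hF$ it is $\|S(u)-S(v)\|$ or $\|u-v\|$, according to the convention, and these differ by at most $2\eta$. As $B$ is bounded,
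\begin{equation}\label{eq:reduce}
\WF^p=V(\mu,\nu),\qquad\WH^p=V(\hat\mu,\hat\nu)+O(\eta).
\end{equation}
No densities have been used so far.

\paragraph{Comparing the Residual Laws.}
If $\mu$ has density $\rho$, then $\hat\mu$ has density $\rho\circ S$, and likewise for $\nu$. So all four laws are at most $Mm$ for some $M$ independent of $\hF$. Since $S$ preserves Lebesgue measure, every continuous $\chi$ with compact support satisfies
\[
\|\rho\circ S-\rho\|_{L^1}\le2\|\rho-\chi\|_{L^1}+\|\chi\circ S-\chi\|_{L^1}.
\]
The first term can be made arbitrarily small by the choice of $\chi$. The second then tends to $0$ with $\eta$, uniformly in $\hF$, because $\chi$ is uniformly continuous with compact support. The same applies to $\nu$, so $\tau=\TV(\mu,\hat\mu)+\TV(\nu,\hat\nu)\to0$. Once $\tau\le1$, Eq.~\ref{eq:reduce} and Prop.~\ref{prp:round}, applied in both directions, give
\begin{equation}\label{eq:final}
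\big|\WF^p-\WH^p\big|\le\omega_M(\tau)+O(\eta)\longrightarrow0 .
\end{equation}
The theorem follows from $|x-y|^p\le|x^p-y^p|$ for $x,y\ge0$.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
If $\rho$ is Lipschitz, then $|\rho\circ S-\rho|=O(\eta)$ on $B$. Hence $\tau=O(\eta)=O(\delta)$ in Eq.~\ref{eq:final}.\qed

\subsection{Proof of Proposition~\ref{prp:false}}
For any $\gamma\in\Pi(\hat\mu,\hat\nu)$, the projection $(u,v)\mapsto u$ sends $\gamma$ to $\hat\mu$ and $\gamma_\otimes$ to $\hat\mu_\otimes$, and similarly for $v$. By data processing,
\begin{equation}\label{eq:dp}
T(\gamma)\ge\max\{T(\hat\mu),T(\hat\nu)\}.
\end{equation}
In the present model the diagonal plan has zero cost and zero $\cF$-penalty, so $\WF=0$. By Eq.~\ref{eq:dp}, $\WH^p\ge\varepsilon T(\hat\mu)$, where $\hat\mu$ is the law of $(\U_1,\U_2-s\U_1)$.

(i) The second coordinate takes four distinct values. Thus $\hat\mu$ is uniform on four points, $\hat\mu_\otimes$ is uniform on eight, and $T(\hat\mu)=\log2$.

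(ii) The variable $\U_2-s\U_1$ has a density $q\le1/s$. With the substitution $u=e^{-y}$,
\[
T(\hat\mu)=\mathbb E\log\frac{h(\U_2)}{q(\U_2-s\U_1)}\ge\log s+\int h\log h
=\log s+\int_1^\infty\frac{y-2\log y}{y^2}\,\dd y=\infty .
\]
\qed

\medskip
The last two proofs use the rounding inequality with one line changed.

\begin{lemma}\label{lem:tail}
In Prop.~\ref{prp:round}, replace the hypothesis $\mu',\nu'\le Mm$ by $\mu'=\varphi m$ and $\nu'=\psi m'$, where $m,m'$ are any distributions on $B$ that are products over the $n$ blocks. Then for every $M\ge1$,
\[
V(\mu',\nu')\le V(\mu,\nu)+\omega_M(\tau)+\varepsilon r_M,\qquad
r_M=\int\log^+\frac{\varphi}{M}\,\dd\mu'+\int\log^+\frac{\psi}{M}\,\dd\nu' .
\]
\end{lemma}

\paragraph{Proof.}
Take $\lambda=m\otimes m'$ in Section~\ref{sec:pf-round}. The density bound entered only in Eq.~\ref{eq:patch}. Now $\dd\zeta/\dd\lambda\le\varphi(u)\psi(v)/t$, and $\zeta$ has marginals $\alpha\le\mu'$ and $\beta\le\nu'$. Hence $\KL{\zeta}{t^n\lambda}\le t\log(M^2/t^{n+1})+r_M$.\qed

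\subsection{Proof of Proposition~\ref{prp:entropy}}
In Section~\ref{sec:pf-main}, neither Eq.~\ref{eq:reduce} nor the convergence $\tau\to0$ used boundedness of the densities. Apply Lemma~\ref{lem:tail} in both directions, with $m=m'$ uniform on $B$. Since $S$ preserves Lebesgue measure, $r_M$ is the same for $(\hat\mu,\hat\nu)$ as for $(\mu,\nu)$. So the inequality in Eq.~\ref{eq:final} holds with the extra term $\varepsilon r_M$, which does not depend on $\hF$. By the entropy hypothesis and dominated convergence, $r_M\to0$ as $M\to\infty$. Let $\eta\to0$ and then $M\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prp:iff}}
Keep the notation of Section~\ref{sec:pf-main}, and put $\Delta=T(\hat\mu)+T(\hat\nu)$. By Eq.~\ref{eq:sep}, any plan $\gamma\in\Pi(\alpha,\beta)$ has the same transport cost as $\gamma_\otimes\in\Pi(\alpha_\otimes,\beta_\otimes)$, whose penalty is zero. Therefore $W_p(\alpha_\otimes,\beta_\otimes)\le W_p(\alpha,\beta)$, and $V=W_p^p$ on pairs of product distributions.

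The map $S$ shows that $W_p(\hat\mu,\mu)\le\eta$. Compatibility means $\mu=\mu_\otimes$, so also $W_p(\hat\mu_\otimes,\mu)\le\eta$. The same holds for $\nu$. By the triangle inequality,
\begin{equation}\label{eq:both}
W_p(\hat\mu,\hat\nu)^p=V(\mu,\nu)+O(\eta),\qquad
V(\hat\mu_\otimes,\hat\nu_\otimes)=V(\mu,\nu)+O(\eta).
\end{equation}

\paragraph{Proof of Lower Bound.}
Eqs.~\ref{eq:dp} and~\ref{eq:both} give
\[
V(\hat\mu,\hat\nu)\ge V(\mu,\nu)+\varepsilon\Delta/2-O(\eta).
\]

\paragraph{Proof of Upper Bound.}
Suppose $\Delta\le1$. Apply Lemma~\ref{lem:tail} to pass from $(\hat\mu_\otimes,\hat\nu_\otimes)$ to $(\hat\mu,\hat\nu)$, with $m=\hat\mu_\otimes$, $m'=\hat\nu_\otimes$ and $M=1$. Pinsker's inequality gives $\tau\le\sqrt\Delta$. Since $x\log^+x\le x\log x+(1-x)^+$ for $x\ge0$, we have $r_1\le\Delta+\tau$. With Eq.~\ref{eq:both},
\[
V(\hat\mu,\hat\nu)\le V(\mu,\nu)+\omega_1(\sqrt\Delta)+\varepsilon(\Delta+\sqrt\Delta)+O(\eta).
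\]
As $\eta\to0$, the two bounds show that $V(\hat\mu,\hat\nu)\to V(\mu,\nu)$ if and only if $\Delta\to0$. By Eq.~\ref{eq:reduce}, this is the claim.\qed

\end{document}
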